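# Missing information and the EM algorithm: a statistical-query threshold at one half for Gaussian complete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the EM algorithm are usually proved one model at a time, by checking a gradient condition in the population and then bounding an empirical process. We consider $\mathcal N(\theta,I_d)$ data observed through an arbitrary known mechanism, and show that one quantity can replace both steps. It is the largest fraction $\kappa$ of the Kullback–Leibler divergence between two parameters that is lost in observation. For fixed $\kappa<1/2$, EM started anywhere within polynomial distance of the truth converges geometrically to error $O(\sqrt{d/n})$ once $n\gtrsim d$. For every fixed $\kappa\in(1/2,1)$, we construct models in which the E-step takes polynomial time and maximum likelihood still attains this rate, but every statistical query algorithm needs $d^{\Omega(\log d)}$ queries or tolerance $d^{-\Omega(\log d)}$. The upper bound rests on a general transfer theorem. If the complete-data log-likelihood has bounded curvature, then contraction of population first-order EM on a ball passes to the sample on a slightly smaller ball. This requires neither sample splitting nor any condition on how the data go missing. It holds over any closed convex parameter set, with error and sample size determined by the local Gaussian width. For Gaussian complete data it also covers standard EM.

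*Key words and phrases.* EM algorithm, missing information, nonconvex optimization, statistical queries, Gaussian width.

## 1. Introduction

Hiding part of a data set has a statistical cost, because information is lost. It also has a computational cost, because the log-likelihood usually ceases to be concave. Classical theory for the EM algorithm connects these costs infinitesimally: near a fixed point, the rate of convergence is the fraction of Fisher information that is missing [6, 17, 20]. Farther away, it generally guarantees only convergence to stationary points [26].

Balakrishnan, Wainwright and Yu [1] developed a theory for regions of explicit size. They proved that population EM contracts on any ball where a *gradient smoothness* condition holds with a small enough constant. Sample EM inherits the contraction if an empirical process is uniformly small, or if each iteration receives fresh data. These hypotheses must be checked separately for each model, and much subsequent work does so (e.g., [12, 23, 24, 27, 29]).

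That framework leaves three general questions open. What does gradient smoothness say about the statistical model? When does a population guarantee pass to the sample? And can another efficient algorithm tolerate more missing information than EM? We give the following answers.

- **Gradient smoothness is an information inequality.** Suppose that the complete data follow a Gaussian location or regression model. Up to a factor of two in the constant and in the radius, the gradient smoothness constant is the largest fraction of Kullback–Leibler divergence lost in observation (Theorem 1). Population EM therefore contracts when less than half is lost.

- **The passage to the sample is automatic.** Suppose that the curvature of the complete-data log-likelihood is bounded by a constant, or by an observed isotropic sub-Gaussian design. Then population contraction of first-order EM, at any fixed rate below one, implies sample contraction down to the usual complete-data error bound (Theorem 2). For Gaussian complete data the same holds for standard EM. When less than half of the information is lost, the Gaussian result extends to every more informative data set, however dependent (Theorem 3).

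- **The constant one half is optimal among statistical query algorithms.** Above one half there are Gaussian location models, with a polynomial-time E-step, that maximum likelihood solves from $O(d)$ samples and no polynomial statistical query algorithm solves (Theorem 4).

*Related work.* The convex structure of incomplete exponential families is classical [20], and it underlies the view of EM as a concave–convex procedure [30]. Nicolae, Meng and Kong [16] measured missing information by Kullback–Leibler divergences in testing problems. Kunstner, Kumar and Schmidt [11] obtain linear convergence on regions where the Hessian ratio of missing information is below one. That hypothesis makes the log-likelihood concave, whereas ours does not. The convex-analytic inequality behind Theorem 1 is elementary, and implications of its kind are catalogued in [9].

General refinements of the sample analysis in [1] appear in [7, 15, 25, 28]. They still take as input a concentration or regularity property of the observed-data updates. Our Theorem 2 derives what it needs from the complete-data model. Its proof combines the principle that pointwise convergence of convex functions is locally uniform [18] with Talagrand's convex-hull use of chaining [21]. Gaussian widths govern constrained least squares [4, 5] and have been used to analyze projected gradient methods for phase retrieval [19]. Our hard instance is modeled on planted constraint satisfaction [8], and its analysis uses the Fourier method of [3]. The new requirement is that it retain nearly half of the divergence between every pair of parameters.

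*Roadmap.* Section 2 introduces the algorithms and the convex function on which the analysis rests. Sections 3 and 4 give the population and sample results, each followed by consequences for specific models. Section 5 states the threshold theorem. Section 6 contains the proofs, and Section 7 discusses what remains open.

## 2. Background and intuition

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(r)$ for the ball of radius $r$ about the origin. For a bounded set $T$, put $\operatorname{rad}(T)=\sup_{v\in T}\|v\|$. Its Gaussian width is $w(T)=\mathbb E\sup_{v\in T}\langle\xi,v\rangle$, where $\xi$ is standard Gaussian. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

### 2.1. The model and the EM updates

An observation is a pair $(x,Y)$. The covariate $x$, which may be absent, has a law free of the parameter. Given $x$, the response $Y$ and a latent variable $Z$ have joint density $f_\theta$, where $\theta\in\mathbb R^d$ and the support does not depend on $\theta$. Let $g_\theta$ be the density of $Y$ given $x$, and let $k_\theta$ be the posterior law of $Z$.

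We observe $n$ independent pairs with true parameter $\theta^*$. The average log-likelihood is $\ell_n(\theta)$, and its population version is $\ell(\theta)$. As in [1], we assume differentiability in $\theta$ and allow differentiation under the integral sign. Divergences are averaged over $x$.

**Condition 1 (Bounded curvature).** For all $(x,y,z)$ in the support, the function
$$\theta\mapsto\log f_\theta(y,z\mid x)+\tfrac12\theta^TH(x)\theta$$
is convex, where one of the following holds:

(i) $H(x)=I_d$;

(ii) $H(x)=I_K\otimes xx^T$, where $x\in\mathbb R^{d/K}$ is centered, $\mathbb Exx^T=I$, and $\|\langle x,u\rangle\|_{\psi_2}\le b\|u\|$ for all $u$.

Any constant multiple of these bounds can be handled by rescaling $\theta$. Mixtures of $K$ Gaussians and of $K$ linear regressions, with known weights and unit noise variance, are examples of (i) and (ii). The following case is of particular interest.

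**Definition 1 (Gaussian complete data).** The complete data are *Gaussian* if they include a vector $W$ such that, given $x$,
$$W\sim\mathcal N(\theta,I_d)\ \text{ in case (i)},\qquad W\sim\mathcal N\big((I_K\otimes x^T)\theta,I_K\big)\ \text{ in case (ii)},$$
and all other variables, including $Y$, are generated from $(x,W)$ by a known Markov kernel free of $\theta$.

The kernel may censor, quantize, delete, permute or randomly transform $W$. The function in Condition 1 is then affine.

Let $\Omega$ be a closed convex set containing $\theta^*$, and put $H_n=n^{-1}\sum_iH(x_i)$. We study the updates
$$\theta^{t+1}\in\arg\max_{\theta\in\Omega}\Big\{\langle\nabla\ell_n(\theta^t),\theta-\theta^t\rangle-\tfrac12(\theta-\theta^t)^TB(\theta-\theta^t)\Big\},\qquad B\in\{I_d,H_n\}.\tag{2.1}$$
The choice $B=I_d$ gives projected *first-order EM* with unit step size. For Gaussian complete data, the choice $B=H_n$ gives *standard EM*. Indeed, the expected complete-data log-likelihood $Q_n(\cdot\mid\theta^t)$ is then quadratic with Hessian $-H_n$, and its gradient at $\theta^t$ is $\nabla\ell_n(\theta^t)$.

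### 2.2. Population-level perspective

Since $\mathbb EH(x)=I_d$, both updates have the unconstrained population version
$$M(\theta)=\theta+\nabla\ell(\theta).$$
Define
$$F(v)=\tfrac12\|v\|^2-\mathrm{KL}(g_{\theta^*}\,\|\,g_{\theta^*+v}),\qquad\text{so that}\qquad M(\theta^*+v)-\theta^*=\nabla F(v).\tag{2.2}$$

**Definition 2 (Missing fraction and contraction factor).** For $R\in(0,\infty]$, let
$$\kappa(R)=\sup_{0<\|v\|\le R}\frac{F(v)}{\|v\|^2/2},\qquad\gamma(R)=\sup_{0<\|v\|\le R}\frac{\|M(\theta^*+v)-\theta^*\|}{\|v\|}.$$

For Gaussian complete data, $\|v\|^2/2$ is the complete-data divergence. Hence $\kappa(R)$ is exactly the largest fraction of it that is lost, and the chain rule gives
$$F(v)=\mathbb E\,\mathrm{KL}(k_{\theta^*}\,\|\,k_{\theta^*+v}).\tag{2.3}$$
In this case the population $Q$-function satisfies $\nabla Q(\theta\mid\theta)-\nabla Q(\theta\mid\theta^*)=\nabla F(\theta-\theta^*)$. So $\gamma(R)$ is the best constant in the gradient smoothness condition of [1].

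### 2.3. From population to sample

For a single observation, define
$$\varphi(v)=\log\frac{g_{\theta^*+v}}{g_{\theta^*}}(Y\mid x)+\tfrac12v^TH(x)v.$$
Its expectation is $F$, and its sample average is
$$F_n(v)=\ell_n(\theta^*+v)-\ell_n(\theta^*)+\tfrac12v^TH_nv.\tag{2.4}$$
Two properties of $F_n$ survive any loss of data. It is convex, so its gradient is controlled by its values. It is also a log-likelihood ratio up to a known quadratic, so its values are controlled by Markov's inequality. We therefore never need a Lipschitz bound on the E-step, which may be arbitrarily close to discontinuous.

## 3. Population-level analysis

### 3.1. A general population-level guarantee

**Theorem 1.** *Under Condition 1, for every $R\in(0,\infty]$,*
$$\kappa(R)\le\gamma(R)\le2\kappa(2R).\tag{3.1}$$
*In particular, if $\kappa(2R)<1/2$ and $\|\theta^0-\theta^*\|\le R$, then the population iterates satisfy*
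$$\|\theta^t-\theta^*\|\le\big(2\kappa(2R)\big)^t\|\theta^0-\theta^*\|.$$

**Remarks.**

- By data processing, $\kappa(R)$ cannot increase when more is observed. Gradient smoothness is therefore monotone in the amount of data observed, up to the factors of two in (3.1).

- For EM itself, one half is sharp in the simplest example. Let $W\sim\mathcal N(\theta^*,1)$. Reveal $W$ with probability $\alpha$, and otherwise reveal $|W|$, recording which case occurred. Then $\kappa(\infty)\le1-\alpha$ and
$$M(\theta)=\alpha\theta^*+(1-\alpha)\mathbb E[W\tanh(\theta W)].$$
For $\alpha>1/2$, convergence is global, although $\ell''(0)>0$ when $\alpha<1$ and $\theta^*$ is large. For $\alpha<1/2$ and large $\theta^*$, the bound $z\tanh z\ge z-1$ gives $M(-1)<-1$. Since $M$ is increasing, iterates started below $-1$ stay there.

### 3.2. Population-level consequences for specific models

The two mixture models of [1] have the form $Y=ZW$, with $Z$ an independent uniform sign. In the Gaussian mixture, $W\sim\mathcal N(\theta^*,I_d)$. In the mixture of regressions, $x\sim\mathcal N(0,I_d)$ and $W\sim\mathcal N(\langle x,\theta^*\rangle,1)$. Let $\eta=\|\theta^*\|>0$ be the signal-to-noise ratio.

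**Corollary 1.** *For the Gaussian mixture, $\kappa(\eta/2)\le3(1+\eta^2)e^{-3\eta^2/16}$. For the mixture of regressions, $\kappa(R)\le C\sqrt{(1+R)/\eta}$ with a universal constant $C$.*

With Theorem 1, this recovers the population guarantees of [1] for both models, up to constants. The conclusions are known, but the proof now takes two short calculations.

## 4. Analysis of the sample-based updates

### 4.1. Independent observations

We measure the local size of the parameter set by
$$\omega(r)=w\big((\Omega-\theta^*)\cap\mathbb B(r)\big).$$

**Theorem 2.** *Assume Condition 1. Let $R<\infty$, $\tau\in(0,1/2]$ and $\beta$ satisfy*
$$\gamma\big((1+\tau)R\big)+\tau\le\beta\le1-\tau.\tag{4.1}$$
*There are constants $c,C>0$, depending only on $\tau$ and, in case (ii), on $(b,K)$, with the following property. Suppose that $0<r\le\min\{1,R\}$ and*
$$\omega(r)\le c\sqrt n\,r^2.\tag{4.2}$$
*Then with probability at least $1-C\log(2+R)e^{-cnr^2}$, simultaneously for all $\theta^0\in\Omega$ with $\|\theta^0-\theta^*\|\le R$, the iterates (2.1) exist and satisfy*
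$$\|\theta^t-\theta^*\|\le\max\{\beta^tR,\ r\}\qquad\text{for all }t\ge0.\tag{4.3}$$

**Remarks.**

- The only hypothesis on the observed-data model is the population contraction (4.1). Every iteration uses the same sample, and the initialization may depend on that sample.

- Inequality (4.2) is the usual critical inequality for least squares with fully observed data; compare [5]. For $\Omega=\mathbb R^d$ we have $\omega(r)\le r\sqrt d$. The failure probability is then at most $\delta$ for
$$r^2=C'\,\frac{d+\log(1/\delta)+\log\log(3+R)}{n},$$
provided that $r\le\min\{1,R\}$. For smaller sets $\Omega$, the dimension may exceed $n$.

- The guarantee tolerates mild misspecification. Suppose that the sample has an arbitrary joint law $P$ with $\mathrm{KL}(P\,\|\,P_{\theta^*}^{\otimes n})\le n\epsilon^2$. By data processing, an event of model probability at most $\delta<1$ has $P$-probability at most $(n\epsilon^2+\log2)/\log(1/\delta)$. So (4.3) holds under $P$ with probability at least $1-2(n\epsilon^2+1)/(cnr^2)$, whenever $cnr^2\ge2\log\{C\log(2+R)\}$.

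### 4.2. More informative data

Now suppose that the complete data are Gaussian. Let $\mathcal D$ be any data set that contains the covariates and is generated from the whole complete sample $(x_i,W_i)_{i\le n}$ by a known kernel free of $\theta$. It need not consist of independent pieces.

Following Blackwell [2], we say that $\mathcal D$ *dominates* the model $g_\theta$ if some kernel free of $\theta$ turns $\mathcal D$ into responses $Y_1,\dots,Y_n$ such that, for every $\theta$, the pairs $(x_i,Y_i)$ are an independent sample from that model.

**Theorem 3.** *Suppose that the complete data are Gaussian, that $\mathcal D$ dominates the model $g_\theta$, and that this model satisfies*
$$2\kappa(2R)+\tau\le\beta\le1-\tau.\tag{4.4}$$
*Then Theorem 2, with (4.4) in place of (4.1), holds for the updates (2.1) in which $n\ell_n$ is the log-likelihood of $\mathcal D$.*

No population limit or mixing condition is needed for $\mathcal D$.

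### 4.3. Finite-sample consequences for specific models

**Corollary 2.** *There are universal constants $\eta_0,c_0,c,C>0$ such that the following holds for both models of Section 3.2. Suppose that $\eta\ge\eta_0$ and that $r\in(0,1]$ satisfies (4.2). With probability at least $1-C\log(2+\eta)e^{-cnr^2}$, standard and first-order EM, started anywhere in $\Omega$ within distance $c_0\eta$ of $\theta^*$, satisfy*
$$\|\theta^t-\theta^*\|\le\max\{2^{-t}c_0\eta,\ r\}.$$
*The same holds if the signs $(Z_1,\dots,Z_n)$ have any known joint law, independent of $(x_i,W_i)_{i\le n}$, and EM uses the corresponding likelihood.*

**Remarks.**

- The corresponding error bounds in [1] grow polynomially with $\eta$, and the one for regressions uses sample splitting. Sharper results specific to these models, which also cover small $\eta$, are given in [12, 27].

- Suppose that $\theta^*$ has $s$ nonzero entries and $\Omega$ is the $\ell_1$-ball of radius $\|\theta^*\|_1$. Then $\omega(r)\le Cr\sqrt{s\log(ed/s)}$ by [4], so one may take $r\asymp\sqrt{s\log(ed/s)/n}$. Wang, Zhang and Mai [23] avoid splitting for a penalized algorithm in a more general two-component model. Their bound assumes bounded coefficient norms and carries an extra factor of $\log n$.

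- For Markov signs with known transitions, EM is the Baum–Welch update for the mean. That algorithm was analyzed in [29], with unknown transitions, under a mixing condition. See [13] for inference with more general dependent labels.

## 5. The threshold at one half

Let $\mathcal M_d(\kappa)$ be the class of models in which $W\sim\mathcal N(\theta,I_d)$ is observed through a known kernel and
$$\mathrm{KL}(g_\theta\,\|\,g_{\theta'})\ge(1-\kappa)\frac{\|\theta-\theta'\|^2}{2}\qquad\text{for all }\theta,\theta'\in\mathbb R^d.\tag{5.1}$$
The task is to estimate $\theta^*\in\mathbb B(d)$.

A *statistical query* algorithm [10] knows the model and accesses the data law through averages. It adaptively submits functions $\psi$ of one observation, with values in $[-1,1]$. For each, an oracle returns some number within a given *tolerance* of $\mathbb E_{\theta^*}\psi$. Computation between queries is unrestricted. Gradient methods, moment methods and EM all have implementations of this form.

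**Theorem 4.** *Fix $\kappa\in[0,1)$. The constants below depend only on $\kappa$, and $o(1)$ refers to $d\to\infty$.*

*(a) In every model of $\mathcal M_d(\kappa)$, if $n\ge Cd$, then the maximum likelihood estimate over $\mathbb B(d)$ has error at most $C\sqrt{d/n}$ with probability $1-o(1)$.*

*(b) If $\kappa<1/2$, then under the same conditions EM attains this error with probability $1-o(1)$, after $C\log n$ iterations from any point of $\mathbb B(d)$. Its statistical query version attains error $o(1)$ using $Cd\log d$ queries of tolerance $d^{-8}$.*

*(c) If $\kappa>1/2$, then for infinitely many $d$ there is a model in $\mathcal M_d(\kappa)$ with the following properties. Its E-step takes $\mathrm{poly}(d)$ operations per observation. For every statistical query algorithm making at most $d^{c\log d}$ queries of tolerance at least $d^{-c\log d}$, there are a parameter with $\sqrt d\le\|\theta^*\|\le d$ and a valid oracle for which*
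$$\|\widehat\theta-\theta^*\|>\|\theta^*\|/2\qquad\text{with probability }1-o(1).$$

**Remarks.**

- Part (a) shows that nothing happens statistically at one half. The obstruction in (c) is also not the cost of computing a posterior.

- The constant has a geometric explanation. Suppose that the observation hides $W\approx\theta^*$ among decoys of the same length, each nearly orthogonal to any fixed vector. The E-step at $\theta$ prefers the true completion roughly when $\langle\theta,\theta^*\rangle>0$. Hence $F(v)\approx(-\langle v,\theta^*\rangle-\|\theta^*\|^2)_+$. This function lies below $\|v\|^2/4$ and touches it at $v=-2\theta^*$. Such decoys thus destroy only half of the divergence, yet they can be arranged to cancel the low-order moments that would reveal $\theta^*$.

## 6. Proofs

### 6.1. Proof of Theorem 1

We first record the consequences of Condition 1.

**Lemma 1.** *The function $\varphi$ is convex, $\varphi(0)=0$, and*
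$$\mathbb E[e^{\varphi(v)}\mid x]=e^{v^TH(x)v/2},\qquad\|\varphi(v)\|_{\psi_1}\le C(\|v\|+\|v\|^2),\tag{6.1}$$
*where $C$ depends at most on $b$. The function $F$ is convex and satisfies $0\le F(v)\le\|v\|^2/2$.*

*Proof.* The observed likelihood ratio is the conditional expectation of the complete one, so
$$\varphi(v)=\log\mathbb E\Big[\exp\Big\{\log\frac{f_{\theta^*+v}}{f_{\theta^*}}+\tfrac12v^TH(x)v\Big\}\ \Big|\ x,Y\Big].$$
The exponent is convex in $v$. By Hölder's inequality, so is $\varphi$. The identity in (6.1) holds because a likelihood ratio has mean one.

Put $h=v^TH(x)v$. For $s\ge1$ and for $s\le0$, convexity and $\varphi(0)=0$ give $s\varphi(v)\le\varphi(sv)$. For these $s$ we thus have $\mathbb E[e^{s\varphi(v)}\mid x]\le e^{s^2h/2}$. If $h=0$, this forces $\varphi(v)=0$ almost surely. Otherwise, taking $s=\pm z/h$ gives
$$\mathbb P\big(|\varphi(v)|\ge z\mid x\big)\le2e^{-z^2/(2h)}\qquad\text{for }z\ge h.$$
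It follows that $\mathbb E[|\varphi(v)|^q\mid x]\le(Ch)^q+(Cqh)^{q/2}$ for $q\ge1$. Condition 1 gives $\|h\|_{L^q}\le Cq\|v\|^2$. Therefore $\|\varphi(v)\|_{L^q}\le Cq(\|v\|+\|v\|^2)$, which is the $\psi_1$ bound.

Finally, $F=\mathbb E\varphi$ is convex, and $F(v)\le\|v\|^2/2$ by (2.2). For $s>0$, convexity gives $F(v)\ge-F(-sv)/s\ge-s\|v\|^2/2$. Let $s\to0$. $\square$

For $\|v\|\le R$ we have
$$F(v)=\int_0^1\langle\nabla F(sv),v\rangle\,ds\le\gamma(R)\|v\|^2/2,$$
which proves the first inequality in (3.1). For the second, let $\|u\|=\|v\|\le R$. Since $F$ is convex and nonnegative,
$$\langle\nabla F(v),u\rangle\le F(v+u)-F(v)\le\tfrac12\kappa(2R)\|v+u\|^2\le2\kappa(2R)\|v\|^2.$$
Maximizing over $u$ completes the proof. $\square$

Since $\kappa(\infty)\le1$, we always have $\|\nabla F(v)\|\le2\|v\|$.

### 6.2. A uniform law of large numbers

Besides Bernstein's inequality, we use four published results. In each, $T\subset\mathbb R^d$ is bounded and the constants are universal.

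- *Majorizing measure theorem* [21]. There are sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,T_j)\le C_0w(T)$ for all $v\in T$. We take $C_0\ge1$.

- *Sudakov's inequality* [22]. There is a $\delta$-net $N\subset T$ with $\log|N|\le Cw(T)^2/\delta^2$.

- *Sub-Gaussian comparison* [21, 22]. If $\zeta$ is centered and $\|\langle\zeta,v\rangle\|_{\psi_2}\le\sigma\|v\|$ for all $v$, then for $q\ge1$ the $L^q$ norm of $\sup_{v\in T}|\langle\zeta,v\rangle|$ is at most $C\sigma\{w(T)+\sqrt q\operatorname{rad}(T)\}$.

- *Matrix deviation inequality* [14]. If $X$ has $n$ independent rows distributed as $x$ in Condition 1(ii), then with probability at least $1-2e^{-t}$,
$$\sup_{v\in T}\big|\|Xv\|-\sqrt n\|v\|\big|\le Cb^2\{w(T)+\sqrt t\operatorname{rad}(T)\}.$$

The next lemma bounds a supremum without any hypothesis on increments.

**Lemma 2.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be a random convex function with $\Phi(0)=0$ and $\mathbb Ee^{\Phi(v)}\le e^{\|v\|^2/2}$ for all $v$. If $\lambda\ge1+\operatorname{rad}(T)^2+w(T)$, then $\sup_T\Phi\le C\lambda$ with probability at least $1-e^{-\lambda}$.*

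*Proof.* Take the sets $T_j$ above, and let $\pi_j(v)$ be a point of $T_j$ nearest to $v$. Let $j_0$ be the least integer with $2^{j_0}\ge6C_0\lambda$. Define the links
$$u_{j_0}=\pi_{j_0}(v),\qquad u_j=\pi_j(v)-\pi_{j-1}(v)\quad(j>j_0).$$
They satisfy
$$\|u_{j_0}\|\le\sqrt\lambda,\qquad\sum_{j>j_0}2^{j/2}\|u_j\|\le3C_0\lambda.\tag{6.2}$$

Write each nonzero link as $u_j=s_jz_j$, with $s_j>0$ and $\|z_j\|=2^{j/2}$. As $v$ varies, $z_j$ takes at most $e^{2\cdot2^j}$ values. For each value, Markov's inequality gives $\mathbb P(\Phi(z_j)>4\cdot2^j)\le e^{-3.5\cdot2^j}$. Hence all the bounds $\Phi(z_j)\le4\cdot2^j$ hold together, except with probability at most $\sum_{j\ge j_0}e^{-1.5\cdot2^j}\le e^{-\lambda}$.

By (6.2), $s_{j_0}\le1/2$ and $\sum_{j>j_0}s_j\le2^{-j_0}\cdot3C_0\lambda\le1/2$. So $\pi_J(v)$ is a convex combination of $0$ and $z_{j_0},\dots,z_J$. On the event above,
$$\Phi(\pi_J(v))\le4\sum_{j\ge j_0}s_j2^j=4\sum_{j\ge j_0}2^{j/2}\|u_j\|\le C\lambda.$$
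Let $J\to\infty$ and use the continuity of $\Phi$. $\square$

In the rest of this subsection, constants may depend on $(b,K)$.

**Lemma 3.** *For bounded $T$ and $t\ge1$, put $\Lambda=w(T)+\sqrt t\operatorname{rad}(T)$. With probability at least $1-Ce^{-t}$,*
$$\sup_{v\in T}\big|\|H_n^{1/2}v\|-\|v\|\big|\le C\Lambda/\sqrt n,\qquad w(H_n^{1/2}T)\le C\Lambda.$$

*Proof.* Case (i) is immediate. In case (ii), projecting onto one of the $K$ blocks increases neither width nor radius. By summing over blocks, it suffices to treat $K=1$. The first bound is then the matrix deviation inequality. For the second, write
$$w(H_n^{1/2}T)=n^{-1/2}\,\mathbb E_\xi\sup_{v\in T}\Big\langle\sum_i\xi_ix_i,v\Big\rangle,\qquad\xi\sim\mathcal N(0,I_n).$$
For fixed $\xi$, the sum is sub-Gaussian with constant $Cb\|\xi\|$. Sub-Gaussian comparison and Minkowski's inequality bound the $L^t$ norm of the width by $C\Lambda$. Apply Markov's inequality. $\square$

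In the setting of Theorem 3, let $\widetilde F_n$ be the function (2.4) formed from the likelihood of $\mathcal D$. Let $F_n$ be the function formed from the simulated independent sample. The argument of Lemma 1, applied to the whole data set, shows that $\widetilde F_n$ is convex, that $\widetilde F_n(0)=0$, and that
$$\mathbb E[e^{n\widetilde F_n(v)}\mid x_1,\dots,x_n]=e^{nv^TH_nv/2}.\tag{6.3}$$
The same identity holds for $F_n$. Moreover, the likelihood ratio of the simulated sample is the conditional expectation, given that sample, of the likelihood ratio of $\mathcal D$. Therefore
$$\mathbb E\exp\{n\widetilde F_n(v)-nF_n(v)\}=1.\tag{6.4}$$

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $\rho>0$ and $\nu=n\min\{\rho^2,1\}$. Suppose that $T\subset\mathbb B(2\rho)$ and $w(T)\le c\rho\sqrt\nu$. Then with probability at least $1-Ce^{-c\nu}$, for all $v\in T$,*
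$$|v^T(H_n-I)v|\le\varepsilon\rho^2,\qquad|F_n(v)-F(v)|\le\varepsilon\rho^2.$$
*In the setting of Theorem 3, also $\widetilde F_n(v)\le F(v)+\varepsilon\rho^2$ for all $v\in T$.*

*Proof.* We may assume $c\nu\ge1$, since otherwise the probability bound is vacuous. Lemma 3 with $t=c\nu$, together with $\nu\le n$, gives $|\|H_n^{1/2}v\|-\|v\||\le C\sqrt c\,\rho$ on $T$. The first assertion follows for small $c$.

For the others, fix $s\in(0,1/2]$. We will choose $s$ in terms of $\varepsilon$, and then $c\le s/2$ in terms of $s$. By Sudakov's inequality, $T$ has an $s\rho$-net $N$ with $\log|N|\le Cc^2\nu/s^2$.

*Step 1: residuals.* Let
$$U=\{(v-v')/s:\ v,v'\in T,\ \|v-v'\|\le s\rho\}.$$
This set is symmetric, with $\operatorname{rad}(U)\le\rho$ and $w(U)\le2w(T)/s\le\rho\sqrt\nu$. Put $A=\{n(H_n+I)\}^{1/2}$. By Lemma 3 with $t=\nu$, with probability at least $1-Ce^{-\nu}$,
$$\operatorname{rad}(AU)^2\le Cn\rho^2,\qquad w(AU)\le\sqrt n\{w(H_n^{1/2}U)+w(U)\}\le Cn\rho^2.$$
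Condition on the covariates. By (6.3), Lemma 2 applies to $v\mapsto nF_n(A^{-1}v)$ on the set $AU$, with $\lambda=Cn\rho^2$. It applies in the same way to $\widetilde F_n$. Thus, with probability at least $1-Ce^{-\nu}$,
$$\sup_UF_n\le C\rho^2,\qquad\sup_U\widetilde F_n\le C\rho^2.\tag{6.5}$$
The constant does not depend on $s$ or $c$.

*Step 2: net points.* Let $z=v'/(1\pm s)$ with $v'\in N$, so that $\|z\|\le4\rho$. Lemma 1 and Bernstein's inequality give
$$\mathbb P\big(|F_n(z)-F(z)|>s\rho^2\big)\le2\exp\Big(-\frac{c_1ns^2\rho^2}{(1+\rho)^2}\Big)\le2e^{-c_1s^2\nu/4}.$$
By (6.4), $\mathbb P(\widetilde F_n(z)>F_n(z)+s\rho^2)\le e^{-s\nu}$. If $c$ is small enough in terms of $s$, a union bound excludes these events at all $2|N|$ points, except with probability $Ce^{-c\nu}$.

*Step 3: interpolation.* Given $v\in T$, choose $v'\in N$ with $\|v-v'\|\le s\rho$. Two applications of convexity give
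$$(1+s)F_n\Big(\frac{v'}{1+s}\Big)-sF_n\Big(\frac{v'-v}{s}\Big)\le F_n(v)\le(1-s)F_n\Big(\frac{v'}{1-s}\Big)+sF_n\Big(\frac{v-v'}{s}\Big).$$
On $\mathbb B(4\rho)$ we have $0\le F\le8\rho^2$ and $\|\nabla F\|\le8\rho$. Hence $(1\pm s)F(v'/(1\pm s))$ is within $Cs\rho^2$ of $F(v)$. Steps 1 and 2 now give $|F_n(v)-F(v)|\le Cs\rho^2$. The right-hand inequality, applied to $\widetilde F_n$, gives $\widetilde F_n(v)\le F(v)+Cs\rho^2$. Choose $s$ with $Cs\le\varepsilon$. $\square$

### 6.3. Proofs of Theorems 2 and 3

Fix $\rho\in[r,R]$, and define
$$V=(\Omega-\theta^*)\cap\mathbb B(\rho),\qquad T=\mathbb B(2\rho)\cap\{av+a'u:\ v,u\in V,\ |a|,|a'|\le1/\tau\}.$$
The set $\Omega-\theta^*$ is convex and contains $0$, so $\omega(\rho)\le(\rho/r)\omega(r)$. Since $r\le\min\{\rho,1\}$, inequality (4.2) gives
$$w(T)\le4\omega(\rho)/\tau\le(4c/\tau)\rho\sqrt\nu.$$
For small $c$, Lemma 4 therefore applies with $\varepsilon=\tau^3/20$. We work on its event, and show that an update maps $\theta^*+V$ to within distance $\beta\rho$ of $\theta^*$.

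*Reduction to a radial derivative.* Let the current iterate be $\theta^*+v$ with $v\in V$. Let $J(u)$ be the objective in (2.1) at $\theta^*+u$. It suffices to prove that
$$\langle\nabla J(u),u\rangle<0\qquad\text{for all }u\in V\text{ with }\|u\|=\beta\rho.\tag{6.6}$$
Indeed, if $u'\in\Omega-\theta^*$ has norm greater than $\beta\rho$, then concavity and (6.6) give $J(u')<J(\beta\rho u'/\|u'\|)$. The maximum is therefore attained in $\mathbb B(\beta\rho)$, and only there.

By (2.4), $\nabla\ell_n(\theta^*+v)=\nabla F_n(v)-H_nv$. Since $v\pm u\in T$, polarization gives $|v^T(H_n-I)u|\le\varepsilon\rho^2$. For either choice of $B$, it follows that
$$\langle\nabla J(u),u\rangle\le\langle\nabla F_n(v),u\rangle-\beta^2\rho^2+\varepsilon\rho^2.\tag{6.7}$$
For Theorem 3, the same inequality holds with $\widetilde F_n$. In both theorems, $\beta\ge\tau$.

*The bound for Theorem 2.* Put $h=\tau/2$. Both $v$ and $v+hu$ belong to $T$, and the segment between them lies in $\mathbb B((1+h)\rho)$. Convexity, Lemma 4 and (4.1) give
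$$\begin{aligned}\langle\nabla F_n(v),u\rangle&\le\frac{F_n(v+hu)-F_n(v)}h\le\frac{F(v+hu)-F(v)}h+\frac{4\varepsilon}\tau\rho^2\\&\le(\beta-\tau)(1+h)\beta\rho^2+\frac{4\varepsilon}\tau\rho^2\le\beta\Big(\beta-\frac\tau2\Big)\rho^2+\frac{4\varepsilon}\tau\rho^2.\end{aligned}$$
The right side of (6.7) is thus at most $(-\tau^2/2+5\varepsilon/\tau)\rho^2<0$.

*The bound for Theorem 3.* Here we have only upper bounds on $\widetilde F_n$, but convexity supplies a lower bound. Since $-\tau v\in T$,
$$\widetilde F_n(v)\ge-\frac{\widetilde F_n(-\tau v)}\tau\ge-\Big(\frac\tau2+\frac\varepsilon\tau\Big)\rho^2.$$
The point $v+u/\beta$ also belongs to $T$, so $\widetilde F_n(v+u/\beta)\le\{2\kappa(2R)+\varepsilon\}\rho^2$. By (4.4),
$$\langle\nabla\widetilde F_n(v),u\rangle\le\beta\{\widetilde F_n(v+u/\beta)-\widetilde F_n(v)\}\le\beta\Big(\beta-\frac\tau2\Big)\rho^2+\frac{2\varepsilon}\tau\rho^2.$$
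Again (6.6) follows.

*Iteration.* Apply this argument at each distinct value of $\rho_t=\max\{\beta^tR,r\}$. Induction on $t$ gives (4.3).

It remains to add the failure probabilities, and we may assume $cnr^2\ge1$. At most $1+\tau^{-1}\log(2+R)$ of the radii exceed one, and each contributes at most $Ce^{-cn}$. List the radii in $(r,1]$ in increasing order, starting from index $j=0$. The $j$th has square at least $r^2(1-\tau)^{-2j}\ge r^2(1+2j\tau)$. These radii, together with $r$ itself, contribute a geometric series bounded by $Ce^{-cnr^2}$. $\square$

### 6.4. Proof of Theorem 4

#### 6.4.1. Parts (a) and (b)

Take $R=2d$, and let $r$ be a large constant multiple of $\sqrt{d/n}$. Then (4.2) holds, $r\le1$ when $n\ge Cd$, and $\log(2+R)e^{-cnr^2}=o(1)$.

For (a), apply Lemma 4 with $T=\mathbb B(\rho)$ and $\varepsilon=(1-\kappa)/20$ at each radius $\rho=2^{-t}R\ge r$. The failure probabilities add as in Section 6.3. If $\rho/2\le\|v\|\le\rho$, then
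$$\ell_n(\theta^*+v)-\ell_n(\theta^*)=F_n(v)-\tfrac12v^TH_nv\le-\tfrac18(1-\kappa)\rho^2+2\varepsilon\rho^2<0.$$
Every maximizer over $\mathbb B(d)$ is therefore within $r$ of $\theta^*$.

For (b), Theorem 1 gives $\gamma(\infty)\le2\kappa$. Apply Theorem 2 with $\tau=(1-2\kappa)/2$ and $\beta=1-\tau$.

For the query version, note that $M(\theta)$ is the mean under $\theta^*$ of the known function
$$\mathbb E_\theta[W\mid Y]=\theta^*+\nabla\varphi(\theta-\theta^*).$$
By convexity, $|\partial_j\varphi(v)|\le\max_\pm|\varphi(v\pm e_j)-\varphi(v)|$, where $e_j$ is a coordinate vector. So by Lemma 1, each coordinate of this function has second moment $O(d^4)$ when $\|\theta-\theta^*\|\le2d$. Truncating it at $\pm d^6$ changes its mean by $O(d^{-2})$.

Thus $d$ queries of tolerance $d^{-8}$ determine $M(\theta)$ to within $O(d^{-3/2})$. For large $d$, the perturbed iterates stay within $2d$ of $\theta^*$ and reach error $O(d^{-3/2})$ in $O(\log d)$ steps.

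#### 6.4.2. The model for part (c)

Fix $\varepsilon\in(0,1/20)$ so small that
$$\frac{(1+3\varepsilon)^2}{2(1-10\varepsilon)}<\kappa.\tag{6.8}$$
For a large integer $p$, set
$$m=\lceil4/\varepsilon^2\rceil\,p,\qquad d=m2^p,\qquad a=\sqrt{p/10},\qquad L=a\sqrt m.$$
Then $p\asymp\log d$.

Let $t=\lfloor c_2p\rfloor$, where $c_2>0$ is small enough in terms of $\varepsilon$ that, for large $p$,
$$\sum_{j=1}^t\binom mj\le(em/t)^t\le2^{p-1}.$$
Call a matrix $\Gamma\in\mathbb F_2^{m\times p}$ *admissible* if no nonempty set of at most $t$ rows sums to zero. By a union bound, a uniformly random matrix is admissible with probability at least $1/2$. For $u\in\mathbb F_2^p$, define the sign vector $\chi(u)\in\{\pm1\}^m$ by $\chi_j(u)=(-1)^{(\Gamma u)_j}$.

Given $W\sim\mathcal N(\theta,I_d)$, generate the observation as follows. Here $\odot$ and $|\cdot|$ act on vectors coordinatewise.

1. Partition the coordinates uniformly at random into $2^p$ blocks of size $m$.
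2. Independently for each block $I$, draw a uniform admissible matrix $\Gamma_I$ and a uniform vector $u_I\in\mathbb F_2^p$.
3. Call block $I$ *flat* if $\||W_I|-a\mathbf 1\|\le\varepsilon L$. On a flat block, set $Y_I=\chi(u_I)\odot W_I$, with $\chi$ formed from $\Gamma_I$. On any other block, set $Y_I=W_I$.
4. Reveal the partition, the matrices and $Y$.

The latent variables are the vectors $u_I$. Flatness is observable because $|Y|=|W|$. The posterior is a product over blocks. It does not depend on $\theta$ on a block that is not flat, and on a flat block it is
$$k_\theta(u)\propto\exp\langle\theta_I,\chi(u)\odot Y_I\rangle.\tag{6.9}$$
Each block has $2^p\le d$ candidates, so the E-step takes polynomial time.

#### 6.4.3. The model belongs to $\mathcal M_d(\kappa)$

By (2.3) and the product form of the posterior, it suffices to fix the partition and treat one block. Let $\theta^*,v\in\mathbb R^m$ be arbitrary, and write $W=\theta^*+\xi$. We show that the expected posterior divergence is at most $\kappa\|v\|^2/2$. All estimates below are uniform in $(\theta^*,v)$.

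Only flat blocks contribute. Shift the index in (6.9) by the true latent vector, so that the candidates are $\chi(u)\odot W$ and the true one has $u=0$. Put $\delta_u=\langle v,\chi(u)\odot W-W\rangle$. The posterior divergence is
$$\mathcal K=\log\mathbb E_*e^{\delta_u}-\mathbb E_*\delta_u,$$
where $\mathbb E_*$ averages over $u\sim k_{\theta^*}$.

Let $\sigma=\operatorname{sign}(W)$. Define $\mathcal G$ to be the event that $\|\xi\|\le\varepsilon L$ and that, for all $u\ne0$,
$$\Big|\sum_j\chi_j(u)\Big|\le\varepsilon m,\qquad|\langle v,\chi(u)\odot\sigma\rangle|\le\varepsilon\sqrt m\,\|v\|.\tag{6.10}$$
For large $p$, Gaussian concentration gives
$$\mathbb P(\|\xi\|>\varepsilon L)\le e^{-\varepsilon^2L^2/8}\le e^{-p^2/20}.\tag{6.11}$$
For an unconditioned uniform matrix and $u\ne0$, the vector $\chi(u)$ is uniform on the cube and independent of $W$. By Hoeffding's inequality, each bound in (6.10) then fails with probability at most $2e^{-\varepsilon^2m/2}\le2e^{-2p}$. Conditioning on admissibility at most doubles probabilities. Hence $\mathbb P(\mathcal G^c)\le9e^{-p}$ for large $p$.

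*Outside $\mathcal G$.* On a flat block, $\|W\|\le2L$, so $\delta_u$ ranges over an interval of length at most $4L\|v\|$. Hoeffding's lemma gives $\mathcal K\le2L^2\|v\|^2$. Since $L^2=O(p^2)$, this event contributes $o(1)\|v\|^2$ to the expectation.

*On $\mathcal G$.* Flatness gives $\|W-a\sigma\|\le\varepsilon L$ and $\|\theta^*-a\sigma\|\le2\varepsilon L$, while $\|a\sigma\|=L$. Together with (6.10), these bounds imply that for $u\ne0$,
$$\langle\theta^*,W\rangle\ge(1-4\varepsilon)L^2,\qquad\langle\theta^*,\chi(u)\odot W\rangle\le5\varepsilon L^2,\qquad|\langle v,\chi(u)\odot W\rangle|\le2\varepsilon L\|v\|.$$
Put $A=(1-10\varepsilon)L^2$ and $D=(1+3\varepsilon)L\|v\|$. For large $p$,
$$k_{\theta^*}(u\ne0)\le2^pe^{-(1-9\varepsilon)L^2}\le e^{-A},\qquad\delta_0=0,\qquad|\delta_u|\le D.$$

If $D\le A/2$, then
$$\mathcal K\le\mathbb E_*(e^{\delta_u}-1-\delta_u)\le\tfrac12D^2e^{D-A}\le\tfrac12D^2e^{-A/2}.$$
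If $D>A/2$, then
$$\mathcal K\le\log(1+e^{D-A})+De^{-A}\le(D-A)_++1+De^{-A}\le\frac{D^2}{4A}+\frac{4D^2}{A^2}+\frac{2D^2e^{-A}}A.$$
Since $A\to\infty$, in both cases
$$\mathcal K\le(1+o(1))\frac{D^2}{4A}=(1+o(1))\,\frac{(1+3\varepsilon)^2}{2(1-10\varepsilon)}\cdot\frac{\|v\|^2}2.$$
By (6.8), the expected divergence is at most $\kappa\|v\|^2/2$ for large $p$. Summing over blocks proves (5.1).

#### 6.4.4. The query lower bound

Take $\theta^*=as$, with $s$ uniform on $\{\pm1\}^d$. For large $p$ we have $\sqrt d\le\|\theta^*\|\le d$. Let $P_s$ be the law of an observation. Let $P_s'$ be the law obtained by treating every block as flat. Since $\||W_I|-a\mathbf 1\|\le\|\xi_I\|$, inequality (6.11) gives
$$\mathrm{TV}(P_s,P_s')\le2^pe^{-p^2/20}.\tag{6.12}$$
Let $P_0$ be obtained from $P_s'$ by replacing the signs of $Y$ with independent uniform signs. This law does not depend on $s$.

For $S\subset\{1,\dots,d\}$, let $\mathcal E_S$ be the event that, in every block $I$, the rows of $\Gamma_I$ indexed by $S\cap I$ sum to zero. Averaged over the latent vectors, the product over $S$ of the applied signs equals $\mathbf 1_{\mathcal E_S}$. Given $|W|$, the signs of $W$ are independent, with means $s_j\tanh(a|W_j|)$. Fourier expansion in the signs of $Y$ therefore gives
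$$\frac{dP_s'}{dP_0}=\sum_S\Big(\prod_{j\in S}s_j\Big)h_S,\qquad h_S=\mathbf 1_{\mathcal E_S}\prod_{j\in S}\tanh(aY_j).$$
The functions $h_S$ are orthogonal in $L^2(P_0)$, and
$$\|h_S\|_{L^2(P_0)}^2=\mathbb P(\mathcal E_S)\,\lambda^{|S|},\qquad\text{where }\lambda=\mathbb E\tanh^2(aG),\quad G\sim\mathcal N(a,1).$$
We bound this quantity for every nonempty $S$.

*Large sets.* Restricting to $0\le G\le1/a$ shows that, for large $p$,
$$1-\lambda\ge\frac{\operatorname{sech}^2(1)}{a\sqrt{2\pi}}e^{-a^2/2}\ge e^{-a^2}\ge d^{-1/4}.$$
Hence $\lambda^{|S|}\le\exp(-d^{1/4})$ when $|S|\ge\sqrt d$.

*Small sets.* Let $1\le|S|<\sqrt d$, and fix $j\in S$. By admissibility, $\mathcal E_S$ requires the block containing $j$ to contain at least $t$ other elements of $S$. The other members of that block form a uniformly random subset. Therefore
$$\mathbb P(\mathcal E_S)\le\binom{m-1}t\Big(\frac{|S|}d\Big)^t\le2^md^{-t/2}.$$

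Since $m=O(p)$ and $t\asymp p\asymp\log d$, the two cases give $\max_{S\ne\emptyset}\|h_S\|_{L^2(P_0)}^2\le e^{-c_3p^2}$ for some $c_3>0$. For any query $\psi$, Parseval's identity in $s$ and Bessel's inequality in $L^2(P_0)$ now yield
$$\mathbb E_s\big(\mathbb E_{P_s'}\psi-\mathbb E_{P_0}\psi\big)^2=\sum_{S\ne\emptyset}\big(\mathbb E_{P_0}[\psi h_S]\big)^2\le e^{-c_3p^2}.\tag{6.13}$$

Consider an oracle that answers $\mathbb E_{P_0}\psi$ whenever this answer is valid, and answers $\mathbb E_{P_s}\psi$ otherwise. Fix the algorithm's internal randomness, and run it with the answers $\mathbb E_{P_0}\psi$. This run determines at most $q=d^{c\log d}$ queries and an output $\widehat\theta_0$, none of which depends on $s$.

For small $c$, twice the bound (6.12) is at most $1/(2q)$. By (6.13), Chebyshev's inequality and a union bound, all answers in this run are valid for $P_s$, except with probability at most $4q^3e^{-c_3p^2}=o(1)$ over $s$. When they are valid, the algorithm outputs $\widehat\theta_0$.

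Finally, $\|\widehat\theta_0-as\|\le a\sqrt d/2$ requires the signs of $\widehat\theta_0$ to disagree with $s$ in at most $d/4$ coordinates. This has probability at most $e^{-d/8}$. Averaging over the internal randomness and over $s$ shows that some $s$ has the asserted failure probability. $\square$

### 6.5. Proofs of the corollaries

*Proof of Corollary 1.* In the Gaussian mixture, $g_\theta(y)$ is the standard Gaussian density multiplied by $e^{-\|\theta\|^2/2}\cosh\langle\theta,y\rangle$. Since $F(0)=0$ and $\nabla F(0)=0$, Taylor's formula gives
$$F(v)=\int_0^1(1-s)\,\mathbb E\big[\langle v,W\rangle^2\operatorname{sech}^2\langle\theta^*+sv,W\rangle\big]\,ds.$$
We have $\mathbb E\langle v,W\rangle^4\le3(1+\eta^2)^2\|v\|^4$. For $\|v\|\le\eta/2$, the bound $\operatorname{sech}^4z\le2e^{-z}$ gives
$$\mathbb E\operatorname{sech}^4\langle\theta^*+sv,W\rangle\le2e^{(s^2\|v\|^2-\eta^2)/2}\le2e^{-3\eta^2/8}.$$
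By Cauchy–Schwarz, $\kappa(\eta/2)\le h(\eta)$, where $h(z)=3(1+z^2)e^{-3z^2/16}$.

For the mixture of regressions, put $\alpha=\langle x,\theta^*\rangle$ and $\zeta=\langle x,v\rangle$. Given $x$, the model is a one-dimensional Gaussian mixture with parameter $\alpha$ and displacement $\zeta$. Use the bound just proved when $|\zeta|\le|\alpha|/2$, and Lemma 1 otherwise. This gives
$$2F(v)\le\mathbb E\big[\zeta^2\{h(\alpha)+\mathbf 1(|\alpha|<2|\zeta|)\}\big]\le\sqrt3\,\|v\|^2\Big\{\sqrt{\mathbb Eh(\alpha)^2}+\sqrt{\mathbb P(|\alpha|<2|\zeta|)}\Big\}.$$
The density of $\alpha$ is at most $1/\eta$, so $\mathbb Eh(\alpha)^2\le C/\eta$.

If $\|v\|\le\eta/4$, write $\zeta=c'\alpha+\zeta'$, where $|c'|\le1/4$ and $\zeta'$ is a centered Gaussian, independent of $\alpha$, with variance at most $\|v\|^2$. Then
$$\mathbb P(|\alpha|<2|\zeta|)\le\mathbb P(|\alpha|<4|\zeta'|)\le8\|v\|/\eta.$$
For $\|v\|>\eta/4$ this bound is trivial. $\square$

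*Proof of Corollary 2.* By Corollary 1, we can choose $c_0$ small and then $\eta_0\ge1/c_0$ large so that $\kappa(2c_0\eta)\le1/8$ in both models. Whatever the joint law of the signs, multiplying each response by a fresh uniform sign produces an independent sample from the balanced mixture. The data therefore dominate that mixture. Apply Theorem 3 with $R=c_0\eta$, $\tau=1/4$ and $\beta=1/2$. $\square$

## 7. Discussion

For Gaussian complete data, the two hypotheses of the population-to-sample method reduce to one calculation of lost divergence. In location models, EM succeeds whenever the lost fraction is uniformly below one half. No polynomial statistical query algorithm succeeds on the whole class at any larger fraction.

Several questions remain. Theorem 4 does not treat $\kappa=1/2$ exactly. Its lower bound concerns statistical query algorithms, and we have not proved hardness for all polynomial-time algorithms under a standard complexity assumption. It is also a worst-case statement over models. Many individual models that lose more than half of the information are solved by EM, and Theorem 2 applies to them once Condition 1 and population contraction are verified.

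Condition 1 excludes unknown variances. It also excludes the third example of [1], regression with missing Gaussian covariates, where the curvature is unbounded and unobserved. Outside the Gaussian case, our sample guarantees concern the updates (2.1) and not the exact M-step. It would be interesting to know which constant replaces one half in other exponential families.

## References

[1] Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45** 77–120.

[2] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24** 265–272.

[3] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. 26th ACM Symposium on Theory of Computing*.

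[4] Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* **12** 805–849.

[5] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

[6] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. Ser. B* **39** 1–38.

[7] Dwivedi, R., Ho, N., Khamaru, K., Jordan, M. I., Wainwright, M. J. and Yu, B. (2018). Singularity, misspecification, and the convergence rate of EM. arXiv:1810.00828.

[8] Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* **47** 1294–1338.

[9] Guille-Escuret, C., Goujaud, B., Girotti, M. and Mitliagkas, I. (2020). A study of condition numbers for first-order optimization. arXiv:2012.05782.

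[10] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45** 983–1006.

[11] Kunstner, F., Kumar, R. and Schmidt, M. (2020). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. arXiv:2011.01170.

[12] Kwon, J., Ho, N. and Caramanis, C. (2020). On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. arXiv:2006.02601.

[13] Lee, S., Mukherjee, R. and Mukherjee, S. (2025). Inference on Gaussian mixture models with dependent labels. arXiv:2510.06501.

[14] Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **2169** 277–299. Springer.

[15] Mallik, K. (2026). Quotient EM under misspecification: Tight local rates and finite-sample bounds in general integral probability metrics. arXiv:2601.01051.

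[16] Nicolae, D. L., Meng, X.-L. and Kong, A. (2008). Quantifying the fraction of missing information for hypothesis testing in statistical and genetic studies. *Statist. Sci.* **23** 287–312.

[17] Orchard, T. and Woodbury, M. A. (1972). A missing information principle: Theory and applications. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 697–715.

[18] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

[19] Soltanolkotabi, M. (2019). Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization. *IEEE Trans. Inform. Theory* **65** 2374–2400.

[20] Sundberg, R. (1974). Maximum likelihood theory for incomplete data from an exponential family. *Scand. J. Stat.* **1** 49–58.

[21] Talagrand, M. (2005). *The Generic Chaining*. Springer.

[22] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

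[23] Wang, N., Zhang, X. and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.

[24] Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2014). High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. arXiv:1412.8729.

[25] Wu, C., Yang, C., Zhao, H. and Zhu, J. (2016). On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519.

[26] Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.

[27] Wu, Y. and Zhou, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* **4** 143–220.

[28] Xu, Y. and Zeevi, A. (2020). Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186.

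[29] Yang, F., Balakrishnan, S. and Wainwright, M. J. (2015). Statistical and computational guarantees for the Baum–Welch algorithm. arXiv:1512.08269.

[30] Yuille, A. L. and Rangarajan, A. (2003). The concave-convex procedure. *Neural Comput.* **15** 915–936.
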